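# Lower bounds for cut generation and linearization in robust flows with adaptive mitigation

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C47, 90C35, 90C05, 68Q25

**Keywords:** Adjustable robust optimization, Cut generation, Iteration complexity, Extended formulations, Network flows

**Abstract.** In the robust flow problem with adaptive mitigation, a nominal flow is fixed, up to $\Gamma$ suppliers fail, and the residual capacities are used to replace lost flow. Ackermann, Diessel and Krumke gave three exact algorithms for minimizing the worst-case shortage. We prove a lower bound for each of them. Our main result concerns their Iterative Cut Generation Algorithm. We construct networks with $N$ nodes, polynomially bounded integer data and $\Gamma=1$ on which each of its first $2^{\Omega(N)}$ flows is worse than the optimum by a factor $\Omega(N)$, although the problem is a linear program of polynomial size. This holds for every run in which the master problems are solved to a vertex, whichever vertices, worst-case scenarios and minimum cuts are chosen. The iteration bound is tight up to the constant in the exponent. The same bound holds for the Scenario Enumeration Algorithm from one prescribed first flow. Finally, for every fixed $\Gamma\ge2$, describing the flows with shortage at most a given threshold can require $N^{\Gamma-o(1)}$ linear inequalities, even with auxiliary variables. The Outer Linearization Algorithm uses $O(N^{\Gamma+2})$.

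## 1. Introduction

When a supplier fails, its customers can often be served from the spare capacity of other suppliers. How much can be saved depends on the shipments that were agreed before the failure, since these cannot be withdrawn. Ackermann et al. (2021) model this as a flow problem with three stages: a planner chooses a nominal flow, an adversary removes suppliers, and the planner sends a maximum flow through what remains of the capacities.

They propose three exact algorithms. The Outer Linearization Algorithm solves one linear program (LP) that contains a mitigation for every scenario. The Scenario Enumeration Algorithm and the Iterative Cut Generation Algorithm repeatedly solve a small master LP and add inequalities obtained from minimum cuts. The last algorithm is the fastest overall in their experiments, and in a sample run it reaches an almost optimal flow early. They prove that it terminates, and they ask for a closer study of its running time.

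Their NP-hardness result shows that a single iteration can be expensive when many suppliers may fail. It says nothing about the number of iterations. If only one supplier may fail, then the worst case is found by a linear number of maximum flow computations, and the whole problem is an LP of polynomial size. We show that cut generation can be exponentially slow even then.

### 1.1. Previous work

Both iterative algorithms are instances of the methods of Kelley (1960) and Benders (1962). Dadush et al. (2022) point out that this standard cut loop is typically fast but lacks general quantitative guarantees. A tailored version is polynomial for perfect matchings (Chandrasekaran et al., 2016). The classical exponential example for Kelley's method (Nesterov, 2004, Section 3.3.2) uses a non-polyhedral function and makes an unfavorable choice among many optimal solutions of each master problem.

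The closest work to ours is that of Zhang and Sandholm (2024), who prove exponential lower bounds for the related double oracle algorithm. Their bounds that are independent of tie-breaking use stochastic games that encode exponentially large matrix games. For their zero-sum tree-form games, which have LPs of polynomial size, they need adversarial tie-breaking. We are not aware of an earlier exponential bound for Benders' method with a continuous master and maximum flow subproblems that holds for all choices of vertices and minimum cuts. Our construction uses two devices familiar from lower bounds for the simplex method: geometric weights (Klee and Minty, 1972) and a binary counter (e.g. Friedmann et al., 2011).

In robust optimization, Zeng and Zhao (2013) compare upper bounds on the iterations of cut generation and of column-and-constraint generation. Thürauf et al. (2024) give a network on which scenario generation takes linearly many iterations. Disser and Matuschke (2020) and Matuschke (2025) prove hardness results for robust flows without mitigation.

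The size of LP formulations is governed by nonnegative rank (Yannakakis, 1991), which has led to unconditional lower bounds for many polytopes (e.g. Fiorini et al., 2015). Kwan et al. (2022) construct matrices of very small rank and almost full nonnegative rank. Our bound on formulation size embeds their matrix into a supply network.

### 1.2. Our contribution

We construct networks with $O(n)$ nodes and single failures on which each of the first $2^n$ flows of the Iterative Cut Generation Algorithm has more than $n$ times the optimal shortage. The only assumption on the LP solver is that it returns vertices. Hence no pivot rule helps, and neither does a rule for choosing among minimum cuts, such as that of Magnanti and Wong (1981). Since the data are polynomially bounded, a pseudo-polynomial iteration bound is also ruled out. For the Scenario Enumeration Algorithm we obtain the same bound from one prescribed first flow.

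We also show that, for a fixed number $\Gamma\ge2$ of failures, no exact linear description of the flows below a given shortage level can improve the worst-case exponent $\Gamma+2$ of the Outer Linearization Algorithm by more than $2$.

Section 2 recalls the model and the algorithms and gives an upper bound on the number of iterations. Section 3 proves the lower bounds on this number, and Section 4 treats the size of formulations. Section 5 discusses what remains open.

## 2. The model and the algorithms

We use the model of Ackermann et al. (2021), but minimize the shortage instead of maximizing its negative. There are suppliers $s\in S$ with capacities $C_s$, demand nodes $d\in D$ with demands $b_d$, and arc capacities $c_{s,d}$, which are $0$ for absent arcs. Let $N=|S|+|D|$. Sets as arguments denote sums, as in $f(U,T)=\sum_{s\in U,d\in T}f_{s,d}$. The *nominal flows* form the polytope
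$$F=\{f \mid 0\le f\le c,\ \ f(S,d)=b_d \text{ for } d\in D,\ \ f(s,D)\le C_s\text{ for } s\in S\}.$$
The residual capacity of a supplier is $\rho_s=C_s-f(s,D)$.

**Definition 1** (Shortage). A *scenario* is a set $x\subseteq S$ of at most $\Gamma$ failing suppliers. A *mitigation* is a nonnegative flow from the surviving suppliers that sends at most $\rho_s$ from $s$, at most $c_{s,d}-f_{s,d}$ over $(s,d)$, and at most $f(x,d)$ to $d$. The *shortage* $\varphi_x(f)$ is $f(x,D)$ minus the largest value of a mitigation. The goal is to minimize $\varphi(f)=\max_x\varphi_x(f)$ over $F$.

By the max-flow min-cut theorem, $\varphi_x(f)$ is the maximum, over all sink sides $U\subseteq S\setminus x$ and $T\subseteq D$, of
$$\ell_{x,U,T}(f)=f(x,T)-\rho(U)-\sum_{s\notin x\cup U}\big(c(s,T)-f(s,T)\big).\tag{1}$$
The maximizers are exactly the minimum cuts of the mitigation problem. We call the affine functions (1) *cuts*. Using $f(S,T)=b(T)$, we can rewrite them as
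$$\ell_{x,U,T}(f)=b(T)-C(U)-c\big(S\setminus(x\cup U),T\big)+f(U,D\setminus T).\tag{2}$$

**Definition 2** (Iterative algorithms). Both algorithms maintain a *pool* of cuts, which is initially empty. An iteration computes an optimal solution $(f,t)$ of the master LP
$$\min\{t \mid f\in F,\ t\ge0,\ t\ge \ell(f)\text{ for all }\ell\text{ in the pool}\}\tag{3}$$
and stops if $t=\varphi(f)$. Otherwise the pool is extended:

- The *Iterative Cut Generation Algorithm* adds one cut with $\ell_{x,U,T}(f)=\varphi(f)$.
- The *Scenario Enumeration Algorithm* adds, for every scenario $x$, one cut with $\ell_{x,U,T}(f)=\varphi_x(f)$.

A run is *basic* if every computed solution is a vertex of the feasible region of (3).

Ackermann et al. find the worst scenario and its cut with one integer program. As they do, we identify a solution of that program with the cut it encodes.

**Proposition 1** (Upper bound). *On every instance, every run of either algorithm has at most $2^N+1$ iterations.*

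**Proof.** Every iteration that does not stop adds a cut that equals $\varphi$ at the current flow. Suppose that two such cuts from different iterations have the same pair $(U,T)$. By (2) they differ by a constant on $F$. Both are at most $\varphi$ on $F$, and each equals $\varphi$ somewhere, so the constant is $0$. The later iteration therefore had $t\ge\varphi(f)$ and would have stopped. There are only $2^N$ pairs. □

## 3. Number of iterations

**Theorem 1** (Iterative Cut Generation). *For every $n\ge2$ there is an instance with $\Gamma=1$, $N=74n+22$ nodes and integer data of magnitude $O(n^5)$ with the following properties. The optimal shortage is positive and less than $4n$. Every basic run of the Iterative Cut Generation Algorithm has more than $2^n$ iterations, and each of its first $2^n$ flows has shortage at least $4n^2$.*

Some assumption on the solver is necessary, because every nominal flow, including an optimal one, solves the first master LP.

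**Theorem 2** (Scenario Enumeration). *The same instance has a nominal flow $f_0$ such that every run of the Scenario Enumeration Algorithm that starts with $f_0$ has more than $2^n$ iterations, and each of its first $2^n$ flows has shortage at least $4n^2$.*

The network stores variables in residual capacities. Among them are the digits $y_0,\dots,y_n$ of a counter and copies $z_0,\dots,z_n$. A family of $O(n)$ cuts ties each copy to its digit and charges geometrically decreasing prices for the digits. In a first phase, the algorithm is forced to find all of these cuts.

In the second phase, one further scenario repeatedly asks that some zero digit be raised. The master LP raises the cheapest one, which is the last. The copy rises as well, so the older cuts that involve later digits are relaxed twice as fast, and those digits fall back to zero. This is one increment of a binary counter.

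### 3.1. A system of linear forms

Fix
$$K=10n+1,\qquad m=3n+1,\qquad \tau=4n-1,\qquad B=8n^2,\qquad H=3KB .$$
Let $V$ be the box of all points $v$ with *auxiliary* coordinates $h_1,\dots,h_K,u_1,\dots,u_m\in[-H,H]$ and *counter* coordinates $y_0,\dots,y_n,z_0,\dots,z_n\in[0,H]$. For $0\le j\le m$ put
$$\sigma_j=\sum_{i=1}^Kh_i+\sum_{i=1}^{j}u_i.$$
Put $\alpha_{n+2k}=y_k$ and $\alpha_{n+2k+1}=-z_k$ for $0\le k\le n$, and $\alpha_j=0$ for $j<n$.

**Definition 3** (Links). The *links* are the following linear forms $L$, with weights $\lambda_L$.

| Type | Form | Range | Weight |
|---|---|---|---|
| head | $G_i=h_i$ | $1\le i\le K$ | $1$ |
| chain | $A_j=\sigma_j-2\sigma_{j-1}+\alpha_j$ | $1\le j\le m$ | $2^{-j}$ |
| chain | $A_{m+1}=-\sigma_m$ | | $2^{-m}$ |
| copy | $E_k=z_k-y_k$ | $0\le k\le n$ | $w_k:=2^{-n-2k-1}$ |

Since $\sigma_j-2\sigma_{j-1}=u_j-\sigma_{j-1}$, all coefficients lie in $\{0,\pm1\}$. In the weighted sum of the links the $\sigma_j$ telescope, which gives
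$$\sum_L\lambda_L L(v)=\sum_{k=0}^n w_ky_k .\tag{4}$$
We have $\sum_kw_k<2^{-n}$, so the total weight $\Lambda=\sum_L\lambda_L$ lies between $K+1$ and $K+2$. In particular,
$$2^{-n}B/\Lambda<1.\tag{5}$$

**Lemma 1** (Balanced points). *For each $y\in[0,B]^{n+1}$ there is exactly one point $v(y)\in V$ with these $y$-coordinates at which all links have the same value. This value is $\theta=\sum_kw_ky_k/\Lambda\in[0,1)$, and $z_k=y_k+\theta$ for all $k$.*

**Proof.** By (4) the common value must be $\theta$, and $\theta<1$ by (5). The equations $G_i=\theta$, $E_k=\theta$ and $A_1=\dots=A_m=\theta$ determine $h$, $z$ and $u$ in turn. Then (4) gives $A_{m+1}=\theta$.

It remains to check that the point lies in $V$. We have $\sigma_m=-\theta$ and $\sigma_{j-1}=(\sigma_j+\alpha_j-\theta)/2$, where $|\alpha_j-\theta|\le B+2$. Backward induction yields $|\sigma_j|\le B+2$, so $|u_j|\le 2B+4\le H$. The bounds on $h$ and $z$ are clear. □

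By (4), the links cannot all be negative on $V$. The next lemma shows that this changes as soon as one link is dropped, or loses a counter variable with coefficient $+1$.

**Lemma 2** (Dropping a link). *For every link $L$ there is a point $v$ with $y,z\ge0$, not necessarily in $V$, such that:*

1. *$\|v\|_\infty\le 3K/\lambda_L$ and $L(v)\le3K/\lambda_L$;*
2. *$L'(v)\le-1$ for all links $L'\ne L$;*
3. *$L(v)-\xi\le-1$ if $\xi$ is a counter variable with coefficient $+1$ in $L$.*

**Proof.** Let $J=0$ if $L$ is a head, let $J=n+2k+1$ if $L\in\{E_k,A_{n+2k}\}$ with $0\le k\le n$, and let $J=j$ for any other link $A_j$. Put $P=(K+2)2^J$. In each case $\lambda_L\le\min\{1,2^{1-J}\}$, so $P+1\le(2K+5)/\lambda_L\le 3K/\lambda_L$.

Set all $h_i=-1$, $y_k=1$ and $z_k=0$, with the following exceptions:

- $h_i=K+1$ if $L=G_i$;
- $z_k=P$ if $L=E_k$;
- $z_k=P$ and $y_k=P+1$ if $L=A_{n+2k}$ with $0\le k\le n$.

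Choose $u$ so that $\sigma_j=2-(K+2)2^j$ for $j<J$ and $\sigma_j=2$ for $j\ge J$. For $j=0$ this agrees with the choice of $h$. All coordinates have absolute value at most $P+1$.

For $1\le j\le m$, the term $\sigma_j-2\sigma_{j-1}$ equals $P-2$ if $j=J$ and $-2$ otherwise. Moreover $A_{m+1}=-2$, unless $J=m+1$, in which case $A_{m+1}\le P$. This proves the lemma when $L$ has no counter variable with coefficient $+1$.

In the two remaining cases, $A_J=P-2-z_k=-2$. If $L=E_k$, then $L=P-1$ and $L-z_k=-1$. If $L=A_{n+2k}$, then $E_k=-1$, $L=P-1$ and $L-y_k=-2$. All other links are at most $-1$ as before. □

### 3.2. The network

There are two kinds of suppliers, *depots* and *plants*. All plants, and all arcs for which no capacity is stated, are *unlimited*, meaning that their capacity is $2b(D)+1$.

**Variables.** For each variable $\xi$, with lower bound $\underline\xi\in\{-H,0\}$, create a demand node $e_\xi$ with demand $H-\underline\xi$. Join it to two depots $\xi^+$ and $\xi^-$, each of capacity $H-\underline\xi+1$. A nominal flow encodes the point $v\in V$ given by $\xi=H-f(\xi^+,e_\xi)$.

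The *waste* $\omega_p$ of a depot $p=\xi^\pm$ is its nominal flow to nodes other than $e_\xi$. Thus
$$\rho_{\xi^+}=1+\xi-\underline\xi-\omega_{\xi^+},\qquad \rho_{\xi^-}=1+H-\xi-\omega_{\xi^-}.\tag{6}$$
We call the depots $y_k^+$ and $z_k^+$ *small* and all others *large*. A large depot $p=\xi^\pm$ has $\rho_p\ge H+1-|\xi|-\omega_p$.

**Links.** For a link $L$, let $U_L$ consist of all depots except the $\xi^+$ for which $\xi$ has coefficient $+1$ in $L$ and the $\xi^-$ for which it has coefficient $-1$. Create a plant $s_L$ and a demand node $d_L$, and join $d_L$ to $s_L$ and to all of $U_L$. The demand of $d_L$ is $\tau$, plus $1$ for each small and $H+1$ for each large depot in $U_L$.

By (6), the cut of scenario $\{s_L\}$ with sink side $(U_L,\{d_L\})$ is
$$\ell_L(f)=\tau+L(v)+\sum_{p\in U_L}\big(\omega_p-f(p,d_L)\big),\tag{7}$$
and every term of the sum is nonnegative.

**Counter.** Create a plant $s_*$ and demand nodes $a_0,\dots,a_n$. The demand of $a_0$ is $\tau+4n^2+1$, and that of each other $a_k$ is $2n+2$. Join $a_k$ to $s_*$ and to $y_k^+$. For all $i<k$, join $a_k$ to $z_i^+$ by an arc of capacity $2$. We write $\varphi_*$ for the shortage in scenario $\{s_*\}$. Summing the demands gives
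$$\varphi_*(f)\le\tau+6n^2+2n+1\le\tau+B\qquad\text{for all } f\in F.\tag{8}$$

There are $15n+4$ variables and $14n+4$ links, so $N=3(15n+4)+2(14n+4)+n+2=74n+22$. The total demand is $O(n^2H)=O(n^5)$. Each $v\in V$ is encoded by exactly one flow $f_v$ without waste, in which the plants alone serve the nodes $d_L$ and $a_k$.

Call a cut *ordinary* if it belongs to a scenario $x\neq\{s_*\}$ and equals $\varphi_x$ at some nominal flow.

**Lemma 3** (Ordinary cuts). *Every ordinary cut has the form $g-\rho(Q)$, where $Q$ is a set of depots and the base $g$ is $0$, $\omega_p-1$ for a depot $p$, or $\ell_L$ for a link $L$. In the last case $Q\cap U_L=\emptyset$. Each of these bases is itself a cut.*

**Proof.** An ordinary cut is nonnegative at some flow. Hence no residual of an unlimited capacity, which always exceeds $b(D)$, occurs in (1). So $U$ contains no plant, $T$ contains no neighbor of a surviving plant, and in particular no $a_k$. All arcs into $T$ are then unlimited, so $U$ contains all surviving neighbors of $T$, and the cut equals $f(x,T)-\rho(U)$.

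If $T$ contains no neighbor of a failing supplier, the base is $0$. If $x=\{s_L\}$ and $d_L\in T$, then $U\supseteq U_L$ and the base is $\ell_L$. Otherwise one depot of a variable $\xi$ fails and $e_\xi\in T$. The other depot $p$ of $\xi$ is then in $U$, and $f(x,e_\xi)-\rho_p=\omega_p-1$. The smallest choices of $U$ and $T$ give the bases themselves. □

It follows that
$$\varphi(f)=\max\Big\{\varphi_*(f),\ \max_L\ell_L(f),\ \max_p\,(\omega_p-1)\Big\}.\tag{9}$$

### 3.3. The first phase

We call a link $L$ *missing* if $\ell_L$ is not in the pool. The pool may still contain weaker cuts $\ell_L-\rho(Q)$ with $Q\ne\emptyset$, which arise from ties between minimum cuts.

**Lemma 4** (All links are found first). *Suppose that all cuts in the pool are ordinary and that some link is missing. Then every optimal vertex $(f,t)$ of (3) satisfies $t\le\tau$ and $\varphi(f)>\tau+B$.*

**Proof.** Let $L$ be a missing link of largest weight $\lambda\le1$.

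*Step 1: we show $t\le\tau-\lambda\tau$.* Let $v'$ be $\lambda\tau$ times the point of Lemma 2. Both $\|v'\|_\infty$ and $L(v')$ are at most $3K\tau\le H/3$, so $v'\in V$. We evaluate each cut $g-\rho(Q)$ of the pool at $f_{v'}$.

- If $g$ is $0$ or $\omega_p-1$, the value is at most $0$.
- If $g=\ell_{L'}$ with $L'\ne L$, the value is at most $\tau-\lambda\tau$.
- If $g=\ell_L$ and $Q$ contains a large depot, the value is at most $\tau+H/3-2H/3\le0$.
- Otherwise $g=\ell_L$ and $Q$ contains a small depot $\xi^+$, since $L$ is missing. As $\xi^+\notin U_L$, the counter variable $\xi$ has coefficient $+1$ in $L$. The value is at most $\tau+L(v')-\xi\le\tau-\lambda\tau$.

Hence $(f_{v'},\tau-\lambda\tau)$ is feasible for (3), which proves the claim.

Now assume for a contradiction that $\varphi(f)\le\tau+B$, and let $v$ be the point encoded by $f$. By (7) and (9), every link is at most $B$ at $v$. Every waste and every base is at most $2B$ at $f$.

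*Step 2: at most one head is missing.* By (4) we have $-(K+1)B\le h_i\le B$ for all $i$. Each depot $h_i^\pm$ therefore has residual capacity greater than $H-(K+3)B>2B$. A cut whose set $Q$ contains such a depot is negative at $f$, so it is not tight in (3).

Suppose that two heads $G_i$ and $G_j$ are missing. Add $\varepsilon$ to $h_i$ and subtract it from $h_j$ by changing the flows into $e_{h_i}$ and $e_{h_j}$. For small $|\varepsilon|$ the flow stays in $F$, and the cuts just described stay satisfied. They include all pool cuts with base $\ell_{G_i}$ or $\ell_{G_j}$, because these have $Q=\{h_i^+\}$ or $Q=\{h_j^+\}$. The other cuts do not change, since the other links depend on $h_i$ and $h_j$ only through $h_i+h_j$. As $\varepsilon$ may have either sign, $(f,t)$ is not a vertex, contrary to the hypothesis.

*Step 3: the contradiction.* The missing links have total weight at most $4\lambda$. For $\lambda=1$ this follows from Step 2 and $\Lambda\le K+2$. For $\lambda<1$, the chain links of weight at most $\lambda$ contribute at most $2\lambda$, and the copy links at most $4\lambda/3$.

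By Step 1 and (7), every link that is not missing is at most $-\lambda\tau$ at $v$. At least $K-1$ heads are among these links. So (4) yields
$$0\le\sum_{L'}\lambda_{L'}L'(v)\le4\lambda B-(K-1)\lambda\tau=\lambda(10n-8n^2)<0 .\qquad\square$$

### 3.4. The second phase

Write an integer $0\le q<2^n$ in binary with digits $0,\dots,n$, the most significant first. Let $Z(q)$ be the set of positions of its zeros. It always contains $0$.

For a set $Z\subseteq\{0,\dots,n\}$ with $0\in Z$, put $Z^-=Z\setminus\{\max Z\}$. Let $\ell_Z$ be the cut of scenario $\{s_*\}$ with
$$T=\{a_k\mid k\in Z\},\qquad U=\{y_k^+\mid k\in Z\}\cup\{z_k^+\mid k\in Z^-\}.$$
From (2) we obtain
$$\ell_Z(f)\ \ge\ \tau+\kappa_Z-y(Z)-z(Z^-),\tag{10}$$
with equality for flows without waste, where
$$\kappa_Z=4n^2+2\sum_{k\in Z\setminus\{0\}}\Big(n-\big|\{i<k\mid i\notin Z\}\big|\Big)\in[4n^2,6n^2].$$

**Lemma 5** (The master solution). *Let $0\le q<2^n$ and $Z=Z(q)$. Suppose that no link is missing and that the pool consists of $\ell_{Z(0)},\dots,\ell_{Z(q-1)}$ and ordinary cuts. Then (3) has a unique optimal solution. It is $(f_{v(y^*)},\tau+\theta^*)$, where $y^*_k=0$ for $k\in Z$, $3n^2\le y^*_k\le6n^2$ for $k\notin Z$, and $\theta^*\in[0,1)$ is the common value of the links at $v(y^*)$.*

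**Proof.** For $k\notin Z$ let $Z_k=\{i\in Z\mid i<k\}\cup\{k\}$. This is the zero set of a number smaller than $q$, so $\ell_{Z_k}$ is in the pool.

Let $(f,\tau+\theta)$ be feasible. By (7) every link is at most $\theta$, and in particular $z_i\le y_i+\theta$. Hence (10) gives
$$y_k\ge\kappa_{Z_k}-|Z_k|\theta-2y(Z_k^-)\qquad\text{for }k\notin Z.$$
We insert this into (4). Since $2\sum_{k>i}w_k\le\frac23w_i$, we get
$$\Lambda\theta\ \ge\ \sum_kw_ky_k\ \ge\ \sum_{k\notin Z}w_k\big(\kappa_{Z_k}-|Z_k|\theta\big)+\frac13\sum_{i\in Z}w_iy_i.\tag{11}$$
Therefore
$$\theta\ \ge\ \theta^*:=\frac{\sum_{k\notin Z}w_k\kappa_{Z_k}}{\Lambda+\sum_{k\notin Z}w_k|Z_k|},$$
and $0\le\theta^*<1$ by (5).

To attain this bound, put $y_k^*=0$ for $k\in Z$ and $y^*_k=\kappa_{Z_k}-|Z_k|\theta^*$ otherwise. The latter values lie in $[3n^2,6n^2]$ because $|Z_k|\le n+1\le n^2$. We have $\sum_kw_ky_k^*=\Lambda\theta^*$, so all links equal $\theta^*$ at $v(y^*)$. At $f_{v(y^*)}$, every ordinary cut is at most $\tau+\theta^*$ by Lemma 3, and every $\ell_{Z_k}$ equals $\tau+\theta^*$.

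Consider any $q'<q$, and let $k$ be the first digit in which $q'$ and $q$ differ. Then $k\notin Z$ and $k\in Z(q')$. Either $Z(q')=Z_k$, or $k\in Z(q')^-$. In the second case the cut $\ell_{Z(q')}$ has value at most $\tau+6n^2-2y_k^*\le\tau$. So the stated solution is feasible, and hence optimal.

In any optimal solution, both inequalities in (11) are tight and $y_i=0$ for $i\in Z$. This forces $y=y^*$ and makes all links equal to $\theta^*$, so $v=v(y^*)$. By (7), $\omega_p=f(p,d_L)$ whenever $p\in U_L$. Every depot lies in $U_L$ for at least two heads $L$, so $\omega_p\ge2\omega_p$. Thus there is no waste, and $f=f_{v(y^*)}$. □

**Lemma 6** (The next cut). *At the flow $f$ of Lemma 5, $\{s_*\}$ is the only worst-case scenario, $\ell_Z$ is its only cut of maximum value, and $\varphi(f)\ge4n^2$.*

**Proof.** By (6), all depots have positive residual capacity. Let $(U,T)$ maximize (1) for $x=\{s_*\}$. As in Lemma 3, $U$ contains no plant and $T$ contains no node $d_L$. If $T$ contained some $e_\xi$, then $\xi^-\in U$, and removing both would increase the value. So $T=\{a_k\mid k\in Z'\}$ for some set $Z'$.

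For fixed $Z'$, the side of each depot can be optimized separately. The depots $y_k^+$ with $k\in Z'$ must be in $U$, and depots without an arc into $T$ must be outside. Each $z_i^+$ contributes either its residual capacity or that of its arcs into $T$. The best value is
$$\sum_{k\in Z'}\big(b_{a_k}-1-y_k^*\big)-\sum_{i=0}^n\min\Big\{1+z_i,\ 2\,\big|\{k\in Z'\mid k>i\}\big|\Big\}.$$
Adding an index of $Z\setminus Z'$ raises the first sum by at least $2n+1$ and the second by at most $2n$. Deleting an index of $Z'\setminus Z$ raises the first sum by at least $3n^2-2n-1>0$ and does not raise the second. Hence $Z'=Z$.

For $i\in Z^-$, the first entry of the minimum is $1+\theta^*<2$ and is strictly smaller than the second. For $i=\max Z$ the second entry is $0$, and for $i\notin Z$ it is at most $2n<1+z_i$. So $U$ is exactly the set that defines $\ell_Z$.

Finally, $\ell_Z(f)=\tau+\kappa_Z-|Z^-|\theta^*\ge4n^2$. By Lemma 3, every other scenario has shortage at most $\tau+\theta^*<4n$. □

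We can now combine the two phases.

**Proof of Theorem 1.** By (4) some link is nonnegative at every point of $V$, so $\varphi\ge\tau>0$ on $F$. At $f_{v(y)}$ with $y=(B,\dots,B)$, each depot $y_k^+$ can replace the whole demand of $a_k$. So $\varphi_*=0$ there, and $\varphi<\tau+1=4n$ by Lemma 1 and (9).

Consider a basic run. As long as the pool is ordinary and a link is missing, Lemma 4 gives $t\le\tau$ and $\varphi(f)>\tau+B>4n^2$. The algorithm does not stop, and by (8) the cut it adds is again ordinary. Each added cut is new and there are finitely many cuts. The run therefore reaches an ordinary pool in which no link is missing.

From then on, Lemmas 5 and 6 apply in turn for $q=0,1,\dots,2^n-1$. In each of these iterations we have $t<4n$ and $\varphi(f)\ge4n^2$, and the cut $\ell_{Z(q)}$ is added. □

**Proof of Theorem 2.** Let $f_0$ be the flow without waste that encodes $v=0$. It is the flow of Lemma 5 for $q=0$. At $f_0$ all depots have positive residual capacity and $\ell_L(f_0)=\tau>0$. By the proof of Lemma 3, the cut added for scenario $\{s_L\}$ is therefore $\ell_L$ itself, so no link is missing after the first iteration. By Lemma 6 the cut added for $\{s_*\}$ is $\ell_{Z(0)}$. All cuts ever added for other scenarios are ordinary, so Lemmas 5 and 6 apply for $q=1,\dots,2^n-1$ as before. □

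## 4. Size of linear formulations

An *extended formulation* of a polytope is a system of linear equations and inequalities whose solution set projects onto the polytope. Fixing the objective variable in the LP of the Outer Linearization Algorithm gives an extended formulation of
$$F(t_0)=\{f\in F\mid\varphi(f)\le t_0\}$$
with $O(N^{\Gamma+2})$ inequalities, namely $O(N^2)$ per scenario.

**Theorem 3** (Size of formulations). *For every fixed $\Gamma\ge2$ there are instances with arbitrarily large $N$, polynomially bounded integer data and a threshold $t_0$ such that every extended formulation of $F(t_0)$ has at least $N^{\Gamma-o(1)}$ inequalities.*

The proof uses two known results.

- (Yannakakis, 1991.) If a polytope has an extended formulation with $k$ inequalities, then every matrix of slacks of points of the polytope in valid inequalities has nonnegative rank at most $k+1$.
- (Kwan et al., 2022, proof of Theorem 3.1.) Let $R\ge4$, and let $\mathcal M$ be the set of multiples of $\lceil\sqrt R\rceil$ in $\{0,\dots,R\}$. The matrix $W_{\beta,\gamma}=\prod_{j\in\mathcal M}(\beta\cdot\gamma-j)^2$, indexed by $\beta,\gamma\in\{0,1\}^R$, has nonnegative rank at least $2^{R-O(\sqrt R\log R)}$.

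**Proof of Theorem 3.** Let $r$ be large, $R=\Gamma r$ and $\delta=2|\mathcal M|$. A *cell* is a pair $(I,\pi)$ with $I\subseteq\{1,\dots,R\}$, $|I|=\delta$ and $\pi\in\{0,1\}^I$. The number of cells is $\mu=2^{O(\sqrt R\log R)}$. For fixed $\gamma$, the entry $W_{\beta,\gamma}$ is a polynomial of degree at most $\delta$ in $\beta$. Grouping its monomials, we can write
$$W_{\beta,\gamma}=\sum_{|I|=\delta}\psi_{I,\beta|_I}(\gamma)$$
with real numbers $\psi_{I,\pi}(\gamma)$.

Split the $R$ coordinates into $\Gamma$ blocks of size $r$. For each block and each assignment of its coordinates, create an unlimited supplier, called a *selector*. A vector $\beta\in\{0,1\}^R$ determines the scenario $x_\beta$ in which its $\Gamma$ selectors fail. The rest of the network has three parts.

1. Each selector $s$ has a demand node with demand $\mu(\Gamma-1)2^r$. It is joined to $s$ with capacity $\mu\Gamma$, and to each selector of the other blocks with capacity $\mu$.
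2. Each cell $(I,\pi)$ has a demand node. It is joined with capacity $1$ to each selector whose assignment agrees with $\pi$ on their common coordinates. Its demand is the number of these selectors minus $\Gamma-1$. It is also joined to its own depot $p_{I,\pi}$ of capacity $1$.
3. A demand node $e$ with demand $\mu$ is joined to all depots and to one further unlimited supplier.

Thus $N=2\Gamma2^r+2\mu+2=O(2^r)$.

In part 1, the node of a surviving selector has no shortage. The node of a failing selector lacks $\mu$ units for each failing selector in another block. These shortages sum to $\mu\Gamma(\Gamma-1)$ in the scenarios $x_\beta$, and to at least $2\mu$ less in every other scenario. Parts 2 and 3 contribute at most $\mu$ each. So some $x_\beta$ is always a worst case.

In scenario $x_\beta$, the node $e$ loses nothing. The surviving selectors can cover a cell $(I,\pi)$ unless $\pi=\beta|_I$, in which case they fall short by one unit. The depot can deliver $1-f(p_{I,\pi},e)$ in total to this cell. Hence
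$$\varphi_{x_\beta}(f)=\mu\Gamma(\Gamma-1)+\sum_{|I|=\delta}f(p_{I,\beta|_I},e).$$

Put $t_0=\mu\Gamma(\Gamma-1)+\frac12\binom R\delta$. For sufficiently small $\varepsilon>0$ and each $\gamma$, there is a nominal flow $f^\gamma$ with $f^\gamma(p_{I,\pi},e)=\frac12-\varepsilon\psi_{I,\pi}(\gamma)$, in which the unlimited suppliers serve all remaining demand. Then
$$t_0-\varphi_{x_\beta}(f^\gamma)=\varepsilon W_{\beta,\gamma}\ge0.$$
So all $f^\gamma$ lie in $F(t_0)$, and $\varepsilon W$ is the matrix of their slacks in the valid linear inequalities $\varphi_{x_\beta}(f)\le t_0$. The two results above give the lower bound $2^{\Gamma r-o(r)}=N^{\Gamma-o(1)}$. □

## 5. Extensions and outlook

Proposition 1 and Theorem 1 show that the worst-case number of iterations of the Iterative Cut Generation Algorithm is $2^{\Theta(N)}$, already for single failures. We did not optimize the constants. Our networks only become slow at sizes far beyond those tested by Ackermann et al. (2021), so the result is consistent with their experiments.

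*Generating scenarios:* Column-and-constraint generation (Zeng and Zhao, 2013) adds the whole mitigation problem of a worst-case scenario and never adds a scenario twice. For $\Gamma=1$ it stops after at most $|S|+2$ iterations. Theorem 1 therefore separates the two methods exponentially, for all basic runs of cut generation.

*Other starting flows:* The flow $f_0$ in Theorem 2 solves the first master LP but is not a vertex. We do not know whether there are instances on which every basic run of the Scenario Enumeration Algorithm is exponential.

*Fewer scenarios:* Our construction uses a linear number of scenarios. It is open whether a bound like that of Theorem 1 holds when only one supplier, known in advance, can fail.

*Formulation size:* For fixed $\Gamma\ge2$, the best possible exponent lies between $\Gamma$ and $\Gamma+2$. Its exact value remains to be determined.
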